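# Division by Layer Normalization for Universal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer Normalization (LN) can serve as the only nonlinearity of a neural network. Ni et al. (2025) proved that one LN unit is not universal, while $N$ parallel units approximate the unit ball of $\mathcal W^{s,\infty}(B^d)$ with error $O(N^{-s/d})$. They obtain this rate by simulating a sigmoidal activation and citing the approximation theorem for that activation. We give a short proof that cites no approximation theorem. One LN unit divides two affine functions to any accuracy, the geometric series turns such quotients into polynomials, and one average of Taylor polynomials supplies the rate. Non-universality follows from convexity. Division also reduces the width bound for simulating ReLU networks by a factor of three.

## 1 Introduction

Normalization layers such as LN (Ba et al., 2016) and RMSNorm (Zhang & Sennrich, 2019) were designed to make training easier. They are also nonlinear maps, so they affect which functions a network can approximate.

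Ni et al. (2025) quantified this effect for Parallel Layer Normalization networks (PLN-Nets), which place LN units of a fixed size side by side between affine layers. Their main approximation theorem (Theorem 4.3) gives the rate $N^{-s/d}$ with $N$ units, for targets of smoothness $s$ in dimension $d$. The proof realizes $\phi(t)=t/\sqrt{1+t^2}$ with one unit and then applies Theorem 6.8 of Pinkus (1999), which contains all of the approximation theory.

We prove the rate directly, using the fact that normalization performs a division. One unit approximates $1/(1-\mathbf w^\top\mathbf x)$. The series of this function in $\mathbf w^\top\mathbf x$ has all coefficients equal to one and an exact remainder, so elementary linear algebra produces every polynomial. We also prove the required estimate for polynomial approximation.

We recover the full statement: every $d$, $s$ and $N$, every norm size $n_s\ge3$, and a constant depending only on $d$ and $s$. We also reprove the three companion theorems. Our Theorems 4.1–4.4 are numbered as in Ni et al. (2025). The whole proof of Theorem 4.3 consists of Lemma 3.1 and Appendices A.3–A.5.

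## 2 Related Work

### 2.1 Approximation Rates for Shallow Networks

The rate $N^{-s/d}$ for smooth activations is due to Mhaskar (1996), and Pinkus (1999) gives a proof through ridge polynomials. Both approximate the target by a polynomial and then obtain the polynomial from neurons with small inner weights, a device also used by Leshno et al. (1993). We keep this plan. The count $\binom{n+d}{d}$ for polynomials of degree $n$ is also known for ordinary activations; Chong (2020) derives it by a Vandermonde argument related to our choice of a basis. Recent papers treat the more demanding problem of prescribed or random inner parameters (Li et al., 2026; Fu & Wang, 2026).

The table compares our proof with the shortest earlier route to Theorem 4.3 that we know.

| Task | Ni et al. with Mhaskar or Pinkus | This paper |
|---|---|---|
| Obtain a suitable unit | Realize $\phi$, then show that there is a bias at which none of its derivatives vanishes | One limit gives $1/(1-t)$ |
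| Obtain polynomials | Differentiate in the weights and pass to divided differences; Pinkus also uses a ridge decomposition | Choose a basis and sum a geometric series |
| Approximate the target | Jackson's theorem, usually obtained on the ball from a Sobolev extension and a higher-order trigonometric estimate | Average Taylor polynomials against one positive kernel |

The last step uses classical ideas. The kernel is of Jackson's type (Jackson, 1930), and Taylor polynomials are inserted into positive operators by Kirov (1992) and Duman (2025). Dai & Prymak (2022) patch local approximants with polynomial partitions of unity to prove much finer estimates. We claim no novelty for the inequality in Lemma 4.2.

### 2.2 Layer Normalization as a Nonlinear Operator

Ni et al. (2024) studied the classification capacity of networks built from affine layers and LN. Division by LN was used by Akyürek et al. (2023) to implement ridge regression in a Transformer. Lemma 3.1 is a two-dimensional form of their idea, and its case with a constant denominator corresponds to the linearization of Ni et al. (2026). The use of two orthogonal centered vectors comes from the appendix of Ni et al. (2025). Our contribution is to derive the approximation theorems from division and the non-universality theorem from convexity.

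## 3 Preliminaries and Division by Normalization

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $B^d$ is the closed unit ball. We write $\mathcal P_n$ for the polynomials on $\mathbb R^d$ of total degree at most $n$. The letter $C$ denotes constants depending only on $d$ and $s$.

### 3.1 PLN Networks

Let $\mathbf P$ be the orthogonal projection of $\mathbb R^{n_s}$ onto $\mathbf 1^\perp$. For a fixed $\kappa\ge0$, put

$$
\mathrm{LN}(\mathbf h)=\frac{\sqrt{n_s}\,\mathbf P\mathbf h}{\sqrt{\|\mathbf P\mathbf h\|^2+n_s\kappa}},
$$

with value $\mathbf 0$ when the denominator vanishes. The theorems of Ni et al. (2025) are stated for $\kappa=0$, and $\kappa>0$ gives the stabilized operator. We allow any $\kappa\ge0$ except in Theorem 4.2.

**Definition 3.1 (PLN-Nets).** A $\mathrm{PLN}[n_s]$ layer cuts its input into blocks of length $n_s$ and applies LN to each block. The class $\mathcal F(\mathrm{PLN}[n_s];L,n_sN)$ consists of alternating compositions of $L+1$ affine maps and $L$ such layers, each with at most $N$ blocks.

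Written in blocks, the scalar networks with $L=1$ are the functions

$$
f(\mathbf x)=c+\sum_{j=1}^N\mathbf v_j^\top\mathrm{LN}(\mathbf W_j\mathbf x+\mathbf b_j).
$$

We call each term of the sum a *unit*. A shallow *LN-Net* is the case $N=1$.

### 3.2 Target Functions

For an integer $s\ge1$, the condition $\|\hat f\|_{\mathcal W^{s,\infty}(B^d)}\le1$ says that all weak derivatives of order at most $s$ are bounded by one. Since the ball is convex, $\hat f$ has the usual representative whose derivatives of order below $s$ are $\sqrt d$-Lipschitz on $B^d$.

For $\mathbf y\in\mathbb R^d$, let $\bar{\mathbf y}=\mathbf y/\max(1,\|\mathbf y\|)$ be the nearest point of $B^d$. Let $T_{\mathbf y}$ be the Taylor polynomial of $\hat f$ of degree $s-1$ at $\bar{\mathbf y}$. Its coefficients are continuous in $\mathbf y$, and Taylor's formula gives

$$
|\hat f(\mathbf x)-T_{\mathbf y}(\mathbf x)|\le C\|\mathbf x-\bar{\mathbf y}\|^s\le C\|\mathbf x-\mathbf y\|^s
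\qquad(\mathbf x\in B^d,\ \mathbf y\in\mathbb R^d). \tag{1}
$$

### 3.3 The Division Property

For $n_s\ge3$, fix orthonormal vectors $\mathbf e_1,\mathbf e_2\in\mathbf 1^\perp$.

**Lemma 3.1 (Division).** *Let $n_s\ge3$, and let $u,v$ be affine functions with $v>0$ on a compact set $K$. Then $u/v$ is a uniform limit on $K$ of single units.*

*Proof.* As $\lambda\to+\infty$,

$$
\frac{\lambda}{\sqrt{n_s}}\,\mathbf e_1^\top\mathrm{LN}(u\mathbf e_1+\lambda v\mathbf e_2)
=\frac{u}{\sqrt{v^2+(u^2+n_s\kappa)/\lambda^2}}\longrightarrow\frac uv .
$$

The convergence is uniform because $u$ is bounded and $v$ is bounded away from zero on $K$. ∎

## 4 Universal Approximation through Division

We first describe the limitation of one unit and then turn to parallel units. Complete proofs are in Appendix A.

### 4.1 Limited Capacity of Shallow LN-Nets

**Theorem 4.1 (Non-universality of one unit).** *Let $f:\mathbb R^d\to\mathbb R$ be a shallow LN-Net of any width $n_s\ge2$. Then at least one of the sets $\{f<0\}$ and $\{f>0\}$ is convex. In particular, for $d=1$,*

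$$
\|f-\cos(\pi\,\cdot)\|_{L^\infty([-2,2])}\ge1 .
$$

Clearing the denominator of $f$ leaves an affine function plus a multiple of a norm, which is convex or concave (Appendix A.1). This observation replaces the classification of LN-Nets and the count of stationary points in the original proof.

### 4.2 Approximation by Parallel Units

For one input variable, norm size two is enough.

**Theorem 4.2 (Univariate Lipschitz targets).** *Let $\kappa=0$, $n_s\ge2$ and $\epsilon>0$. If $\hat f$ is $M$-Lipschitz on $[0,1]$ and $N=\lfloor M/(2\epsilon)\rfloor+1$, then some $f\in\mathcal F(\mathrm{PLN}[n_s];1,n_sN)$ satisfies $\|f-\hat f\|_{L^\infty([0,1])}<\epsilon$.*

We use the staircase of Ni et al. (2025). Writing it as a partition of unity removes their case analysis (Appendix A.2).

The multivariate theorem rests on two lemmas.

**Lemma 4.1 (Polynomials from quotients).** *Let $n_s\ge3$. On any compact subset of $\mathbb R^d$, every $p\in\mathcal P_n$ is a uniform limit of sums of $\dim\mathcal P_n$ units.*

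**Lemma 4.2 (Jackson's estimate).** *Let $\|\hat f\|_{\mathcal W^{s,\infty}(B^d)}\le1$. For each integer $m\ge1$, some polynomial $p$ of degree less than $d(s+1)m$ satisfies $\|\hat f-p\|_{L^\infty(B^d)}\le Cm^{-s}$.*

**Theorem 4.3 (Multivariate Sobolev targets).** *Let $d,s,N\ge1$ and $n_s\ge3$ be integers. If $\|\hat f\|_{\mathcal W^{s,\infty}(B^d)}\le1$, then some $f\in\mathcal F(\mathrm{PLN}[n_s];1,n_sN)$ satisfies*

$$
\|f-\hat f\|_{L^\infty(B^d)}\le C(d,s)\,N^{-s/d}.
$$

*Proof Sketch.* The truncated geometric series $\sum_{k\le n}(\mathbf w^\top\mathbf x)^k$ span $\mathcal P_n$. For small $\mathbf w$ they are close to the quotients supplied by Lemma 3.1, which gives Lemma 4.1. Averaging (1) over points $\mathbf y$ at distance about $1/m$ from $\mathbf x$, with weights polynomial in $\mathbf x$, gives Lemma 4.2. We then take $m$ proportional to $N^{1/d}$. See Appendices A.3–A.5.

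**Extension to deep networks.** One normalization followed by one division approximates a ReLU.

**Theorem 4.4 (Simulation of ReLU networks).** *Let $n_s\ge3$. Every ReLU network with $L$ hidden layers of width at most $N$, and with any output dimension, is a uniform limit on $[0,1]^d$ of networks in $\mathcal F(\mathrm{PLN}[n_s];2L,n_sN)$.*

Ni et al. (2025) obtain width $3n_sN$ by citing Zhang et al. (2024). Appendix A.6 obtains width $n_sN$ from Lemma 3.1.

**Remark 4.1 (RMSNorm).** Replacing $\mathbf P$ by the identity gives RMSNorm. The vectors $\mathbf e_1,\mathbf e_2$ then need not be centered, so every proof applies with the minimum norm size reduced by one.

**Summary.** A single unit is limited because its denominator is convex. Parallel units have independent denominators, and $\dim\mathcal P_n$ of them suffice to approximate any polynomial of degree $n$.

## 5 Conclusion

The approximation rate of shallow PLN-Nets follows from division, the geometric series and Taylor's formula. The same argument covers stabilized LN and RMSNorm, and division also gives a narrower simulation of ReLU networks.

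**Limitations and Future Work.** As in the original theorems, the weights are unrestricted. Ours grow large, and good rates under weight constraints would need a further argument. We do not revisit the exact representation results of Ni et al. (2025) for sequence and convolutional models.

## Appendix A: Mathematical Proofs for Section 4

### A.1 Proof of Theorem 4.1

Write $f=c+\ell/\rho$, where $\ell$ is affine and

$$
\rho(\mathbf x)=\sqrt{\|\mathbf P(\mathbf W\mathbf x+\mathbf b)\|^2+n_s\kappa}.
$$

The function $\rho$ is the norm of an affine map, so it is convex. Wherever $\rho=0$, we have $\ell=0$ and $f=c$. Hence, if $c\ge0$, the set $\{f<0\}$ equals $\{\ell+c\rho<0\}$ and is convex. If $c<0$, apply this to $-f$.

Suppose that $\|f-\cos(\pi\,\cdot)\|_{L^\infty([-2,2])}<1$. Then $f$ takes the signs $+,-,+,-$ at suitable points close to $-2,-1,0,1$. Neither set is then convex, a contradiction. ∎

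### A.2 Proof of Theorem 4.2

For a unit vector $\mathbf e\in\mathbf 1^\perp$, we have $n_s^{-1/2}\mathbf e^\top\mathrm{LN}(t\mathbf e)=\operatorname{sign}(t)$. Thus $\sigma_j(x)=\operatorname{sign}(x-j/N)$ is a unit for $0<j<N$. Put $\sigma_0=1$ and $\sigma_N=-1$.

On $[0,1]$, the functions $\chi_j=(\sigma_{j-1}-\sigma_j)/2$, $1\le j\le N$, are nonnegative and sum to one. Each $\chi_j$ vanishes at distance more than $1/(2N)$ from $x_j=(2j-1)/(2N)$. The network $f=\sum_j\hat f(x_j)\chi_j$ therefore satisfies

$$
|f(x)-\hat f(x)|\le\sum_j\chi_j(x)\,|\hat f(x_j)-\hat f(x)|\le\frac{M}{2N}<\epsilon .
$$

∎

### A.3 Proof of Lemma 4.1

**Step 1: Choose a basis.** The polynomials

$$
G_{\mathbf w}(\mathbf x)=\sum_{k=0}^n(\mathbf w^\top\mathbf x)^k
=\sum_{|\alpha|\le n}\frac{|\alpha|!}{\alpha!}\,\mathbf w^\alpha\mathbf x^\alpha,
\qquad\mathbf w\in\mathbb R^d,
$$

span $\mathcal P_n$. Indeed, if a linear functional vanishes on all of them, comparing coefficients of $\mathbf w^\alpha$ shows that it vanishes on every $\mathbf x^\alpha$. Choose a basis $G_{\mathbf w_1},\dots,G_{\mathbf w_D}$, where $D=\dim\mathcal P_n$.

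**Step 2: Sum the series.** For $0<h\le1$, the polynomial $\mathbf x\mapsto p(\mathbf x/h)$ has coordinates $c_j(h)=O(h^{-n})$ in this fixed basis. Thus $p(\mathbf x)=\sum_jc_j(h)G_{\mathbf w_j}(h\mathbf x)$. As $h\to0$,

$$
\sum_{j=1}^D\frac{c_j(h)}{1-h\mathbf w_j^\top\mathbf x}-p(\mathbf x)
=\sum_{j=1}^Dc_j(h)\,\frac{(h\mathbf w_j^\top\mathbf x)^{n+1}}{1-h\mathbf w_j^\top\mathbf x}
=O(h),
$$

uniformly on the compact set. For each small $h$ the denominators are positive there, so Lemma 3.1 approximates each quotient on the left by one unit. ∎

### A.4 Proof of Lemma 4.2

**Step 1: Choose the kernel.** Let

$$
S(t)=\Big|\sum_{k=0}^{m-1}e^{\mathrm ikt}\Big|=\Big|\frac{\sin(mt/2)}{\sin(t/2)}\Big|,
\qquad
J(t)=\frac{S(t)^{2s+2}}{\int_{-\pi}^{\pi}S^{2s+2}} .
$$

Then $J$ is a probability density on $[-\pi,\pi]$ and a cosine polynomial of degree $(s+1)(m-1)$. We have $S(t)\le\min(m,\pi/|t|)$ for $|t|\le\pi$, and $S(t)\ge2m/\pi$ for $|t|\le\pi/m$. Substituting $\tau=mt$ gives

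$$
\int_{-\pi}^{\pi}|t|^sJ(t)\,dt
\le\frac{m^{s+1}\int_{\mathbb R}|\tau|^s\min(1,\pi/|\tau|)^{2s+2}\,d\tau}{(2\pi/m)(2m/\pi)^{2s+2}}
=Cm^{-s}. \tag{2}
$$

**Step 2: Average the Taylor polynomials.** Write $\mathbf x\in B^d$ as $\cos\boldsymbol\theta$, with the cosine taken coordinatewise and $\boldsymbol\theta\in[0,\pi]^d$. Define

$$
p(\mathbf x)=\int_{[-\pi,\pi]^d}T_{\cos\mathbf u}(\mathbf x)\prod_{i=1}^dJ(u_i-\theta_i)\,d\mathbf u .
$$

Expand each factor $J(u_i-\theta_i)$ using

$$
\cos k(u_i-\theta_i)=\cos ku_i\cos k\theta_i+\sin ku_i\sin k\theta_i .
$$

Every term containing a sine integrates to zero, because $T_{\cos\mathbf u}$ is even in each $u_i$. Each $\cos k\theta_i$ is a polynomial of degree $k$ in $x_i$. Hence $p$ is a polynomial of degree at most $d(s+1)(m-1)+s-1<d(s+1)m$.

**Step 3: Bound the error.** By periodicity we may substitute $\mathbf u=\boldsymbol\theta+\mathbf t$ and keep the domain of integration. Since $\|\cos(\boldsymbol\theta+\mathbf t)-\mathbf x\|^s\le\|\mathbf t\|^s\le C\sum_i|t_i|^s$, equations (1) and (2) give

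$$
|\hat f(\mathbf x)-p(\mathbf x)|
\le C\int_{[-\pi,\pi]^d}\Big(\sum_{i=1}^d|t_i|^s\Big)\prod_{i=1}^dJ(t_i)\,d\mathbf t
\le Cm^{-s}.
$$

∎

### A.5 Proof of Theorem 4.3

Put $a=d(s+1)$. If $N<a^d$, take $f=0$, whose error is at most $1\le a^sN^{-s/d}$.

Otherwise, let $m=\lfloor N^{1/d}/a\rfloor\ge N^{1/d}/(2a)$. Lemma 4.2 gives $p\in\mathcal P_{am-1}$ within $Cm^{-s}$ of $\hat f$. Since $\dim\mathcal P_{am-1}\le(am)^d\le N$, Lemma 4.1 gives a sum $f$ of at most $N$ units within $m^{-s}$ of $p$ on $B^d$. Therefore

$$
\|f-\hat f\|_{L^\infty(B^d)}\le(C+1)m^{-s}\le(C+1)(2a)^sN^{-s/d}.
$$

∎

### A.6 Proof of Theorem 4.4

**Step 1: Approximate one ReLU.** For $\delta>0$, the vector $n_s^{-1/2}\mathrm{LN}\big((t/\delta)\mathbf e_1+\mathbf e_2\big)$ has coordinates $(y_1,y_2)=(t,\delta)/\rho$ along $\mathbf e_1,\mathbf e_2$, where $\rho=\sqrt{t^2+\delta^2(1+n_s\kappa)}$. Hence

$$
\frac{\delta(1+y_1)}{2y_2}=\frac{t+\rho}{2}.
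$$

The right side is the standard square-root smoothing of $\mathrm{ReLU}(t)=(t+|t|)/2$, with error at most $\delta\sqrt{1+n_s\kappa}/2$.

As $t$ ranges over $[-k,k]$, the point $(y_1,y_2)$ stays in a compact set on which $y_2>0$. By Lemma 3.1, a second unit approximates the left side uniformly on that set. So for every $k\ge1$ there is a network $g_k$ of depth two and width $n_s$ with $|g_k-\mathrm{ReLU}|\le1/k$ on $[-k,k]$.

**Step 2: Replace every ReLU.** Substitute $g_k$ for each ReLU and merge consecutive affine maps. The resulting network lies in $\mathcal F(\mathrm{PLN}[n_s];2L,n_sN)$.

Suppose that the input $z_k$ to a copy of $g_k$ converges uniformly on $[0,1]^d$ to the original preactivation $z$. Since $z$ is bounded, for large $k$ we have

$$
|g_k(z_k)-\mathrm{ReLU}(z)|\le1/k+|z_k-z|,
$$

and the right side tends to zero uniformly. In the first layer $z_k=z$, so induction over the layers gives uniform convergence of the outputs. ∎
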